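# Competition needs no states

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical lower bounds for partially observable stochastic games (POSGs) use the hidden state to administer a test. We remove the state. What remains is a finitely repeated game with private observations, which is trivial when all agents cooperate. We determine its complexity under competition for all fixed team sizes, assuming that the horizon is given in unary, agents randomize independently, and rewards are not observed. For two agents against one, with rewards 0 and 1, it is NEXP-complete to distinguish an average value of at least $1-\varepsilon$ from one of at most $\varepsilon$, for every fixed $\varepsilon\in(0,1/2)$. For two agents against two, approximating the value to inverse-polynomial precision is complete for $\mathrm{NEXP}^{\mathrm{NP}}$.

## 1 Introduction

Firms that set prices every week, or patrols that face an intruder every night, play one fixed game many times. Nothing in the world changes between rounds. Each participant merely gains a private, noisy impression of what the others did. Such a *repeated game* is a POSG in which the state plays no role.

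Bernstein et al. [1] proved that cooperative POSGs are NEXP-complete, and Goldsmith and Mundhenk [2] proved that competition between teams raises this to $\mathrm{NEXP}^{\mathrm{NP}}$. In both proofs the state acts as an examiner: it picks a test in secret, remembers it, and grades the answers. How much of the complexity comes from competition, and how much from the examiner? Without a state, cooperating agents simply repeat their best joint action. What happens to competing agents?

The question also matters in game theory, because the value of two agents against one is the punishment level on which folk theorems rest. For a single round it is NP-hard to compute [3], although any constant additive error can be achieved in quasipolynomial time [4]. Repetition can help the team, since private observations may give it correlation that its opponent cannot predict. Gossner and Tomala [5] characterize the long-run value for one class of observation structures, and Gossner and Hörner [6] characterize the structures for which repetition never helps. For a fixed number of agents and a unary horizon, we know of no earlier lower bound beyond those inherited from a single round. Related hardness results concern other models, namely teams playing on game trees [7] and one-shot games in which a pattern of shared random sources is part of the input [8].

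We show that competition alone produces all of the complexity found in [1] and [2]. Approximating the value of a team of $k$ agents against $l$ opponents in a repeated game has the following complexity.

| Team sizes | Complexity |
|---|---|
| $k=1$ or $l=0$ | polynomial time, even for the exact value |
| $k\ge2$, $l=1$ | NEXP-complete, even for $1-\varepsilon$ versus $\varepsilon$ |
| $k\ge2$, $l\ge2$ | $\mathrm{NEXP}^{\mathrm{NP}}$-complete, for inverse-polynomial precision |

The idea is to make the team carry the examiner's memory. In each round the game splits that memory into two shares, which the team hands back in the next round. Sharing out a state is a standard device in secure computation [9]. Here, however, all shareholders are on the same side, and they can agree in advance on a pair of shares that says they have passed. Competition prevents this. We arrange that an opponent can recognize every descendant of a forged pair, while he learns almost nothing about honest shares.

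To stop the team from modifying honest shares, we use non-malleable coding [10], in the form given by Cheraghchi and Guruswami [11], with the extractor of Li [12]. The tests themselves use the clause-versus-variable game [13] and, as in probabilistically checkable debates [14], an error-correcting encoding of the first team's move.

## 2 Definitions and Preliminaries

### 2.1 Stateless games

A *stateless game* $\mathcal M$ has agents $1,\dots,k$, called the *team*, and agents $k+1,\dots,k+l$, called the *opponents*. It consists of

- a finite set of actions and a finite set of observations for each agent,
- for each joint action, a probability distribution on joint observations, and
- for each joint action, a reward in $[0,1]$ for the team.

All numbers are rational, and all functions are given by tables. In the formalism of [2], this is a POSG whose state records the latest joint observation, and whose transitions and rewards ignore the state.

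The game is played in *stages*. In each stage the agents act simultaneously, and then each receives his own observation. Rewards are not observed. A *policy* maps an agent's past actions and observations to a distribution on his actions. Different agents randomize independently. Let $\mathit{perf}_n$ be the expected average reward over $n$ stages. The *value* is

$$v_n(\mathcal M)=\max_{\pi_1,\dots,\pi_k}\ \min_{\pi_{k+1},\dots,\pi_{k+l}}\ \mathit{perf}_n(\mathcal M,\pi_1,\dots,\pi_{k+l}).$$

Over $n$ stages, a policy is equivalent to drawing a finite random *seed* and then acting deterministically.

**The stateless competing agents problem for $k$ against $l$:**

> *instance:* a stateless game $\mathcal M$, positive integers $n$ and $M$ in unary, and a rational $c$, with the promise that $v_n(\mathcal M)\ge c+1/M$ or $v_n(\mathcal M)\le c$
>
> *query:* is $v_n(\mathcal M)\ge c+1/M$?

A promise problem belongs to a class if some language of the class separates its positive instances from its negative ones. Hardness refers to deterministic polynomial-time many-one reductions.

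### 2.2 $\mathrm{NEXP}^{\mathrm{NP}}$

We use the usual quantifier description of this class (compare [2]). A language $\Lambda$ is in $\mathrm{NEXP}^{\mathrm{NP}}$ if and only if there are a polynomial $p$ and a polynomial-time predicate $V$ such that

$$w\in\Lambda\iff\exists \xi\ \forall \xi'\ V(w,\xi,\xi'),$$

where $\xi$ and $\xi'$ range over strings of length $2^{p(|w|)}$.

### 2.3 Clauses on cards

Let $R\in\mathrm{NP}$ be a set of pairs $(w,f)$, and fix $\kappa>0$. We regard a string $f$ of length $2^m$ as a function on $\{0,1\}^m$. Given $w$, call $f$ *$\kappa$-far* if it differs in more than a $\kappa$ fraction of positions from every $f'$ of the same length with $(w,f')\in R$.

**Theorem 2.1** (Ben-Sasson et al. [15]) *There is a probabilistic verifier that receives $w$ and $m$, runs in time polynomial in $|w|+m$, and makes nonadaptive queries to $f\in\{0,1\}^{2^m}$ and to a proof. If $(w,f)\in R$, then some proof is accepted with probability 1. If $f$ is $\kappa$-far, then every proof is rejected with probability at least $1/2$.*

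We need a form of this theorem that suits an examiner with little memory. A *card* is a binary $4\times d$ matrix. Its first three rows name three variables, and the first three entries of its last row give their signs. Thus each card displays a clause. A *check* is a predicate on at most three entries of a card. Given a list of checks, a card is *proper* if it passes all of them. The *input part* of an assignment $F:\{0,1\}^d\to\{0,1\}$ is the function $p\mapsto F(p0^{d-m})$.

**Lemma 2.2** *From $(w,1^m)$ one can compute in polynomial time a width $d\ge m$, checks numbered $1,\dots,G$, and a rational $\sigma>0$, with $d$, $G$ and $1/\sigma$ polynomially bounded, such that the following hold.*

1. *The number of proper cards is $2^h$ for some $h\le d$.*
2. *If $(w,f)\in R$, then some assignment with input part $f$ satisfies the clauses of all proper cards.*
3. *An assignment whose input part is $\kappa$-far violates the clauses of at least a $\sigma$ fraction of the proper cards.*

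**Proof** For each random string of the verifier, express acceptance as a 3CNF formula in the queried bits and fresh auxiliary variables. By repeating clauses, give all these formulas the same number $S$ of clauses, where $S$ is a polynomially bounded power of two. Put $\sigma=1/(2S)$.

A circuit of polynomial size maps a random string and a clause number to the corresponding clause. Write its input and all its gate values in the last row of the card, after the signs. The checks verify the gates, the outputs, and that unused entries are zero. Proper cards then correspond one-to-one to inputs of the circuit, and Theorem 2.1 gives the assertions. $\square$

A *plea* is a tuple $(a_1,a_2,a_3,e)$ of three bits and a number $e\in\{0,\dots,G\}$. A value $e\ge1$ is an objection that check $e$ fails. For a card and a number $g\in\{1,\dots,G\}$, the plea is *upheld* if

- $e=0$ and the values $a_1,a_2,a_3$ satisfy the displayed clause, or
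- $e\ge1$, and either $e\ne g$ or the card fails check $g$.

An examiner who knows $g$ and reads the card column by column needs to store only six of its entries to decide this.

The *standard plea* for an assignment $F$ sets $a_j=F(\text{row }j)$. It takes $e=0$ on a proper card, and names a failed check otherwise. If $F$ satisfies the clauses of all proper cards, then its standard plea is upheld for every card and every $g$.

We also use parallel repetition [16, 17]. Suppose that a two-prover one-round game has value at most $1-\gamma$ and has $a$ possible pairs of answers. Then the probability of winning all of $N$ parallel copies is at most $\exp(-\Omega(\gamma^3N/\log a))$, with an absolute implied constant.

### 2.4 Non-malleable extractors

We use the following special case of Li's two-source non-malleable extractor.

**Theorem 2.3** (Li [12]) *There is a constant $\alpha>0$ and, for all large $L$, a function $\mathrm{Ext}:\{0,1\}^L\times\{0,1\}^L\to\{0,1\}^{\lfloor\alpha L\rfloor}$, computable in time polynomial in $L$, with the following property. Let $X,Y$ be independent, each with min-entropy at least $(1-\alpha)L$. Let $h,h'$ be maps from $\{0,1\}^L$ to itself, at least one of which has no fixed point. Then*

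$$\big(\mathrm{Ext}(X,Y),\ \mathrm{Ext}(h(X),h'(Y))\big)$$

*is within statistical distance $2^{-\alpha L}$ of the pair obtained by replacing its first component with an independent uniform string.*

Truncating the output preserves this property.

## 3 Results

We begin with the cases in which repetition changes nothing.

**Theorem 3.1** *If $k=1$ or $l=0$, then $v_n(\mathcal M)$ is computable in polynomial time.*

**Proof** If $l=0$, the value is the largest reward. If $k=1$, let $v$ be the value of the matrix game between the actions of agent 1 and the joint actions of the opponents. Agent 1 guarantees $v$ by independent draws from an optimal mixed action. Against any policy of agent 1, independent draws from an optimal distribution on joint actions hold the performance to at most $v$. Hence so does some fixed sequence of joint actions. Thus $v_n=v$, which is found by linear programming. $\square$

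**Lemma 3.2** *The stateless competing agents problem is in $\mathrm{NEXP}^{\mathrm{NP}}$. For $l=1$ it is in* NEXP.

**Proof** Round each action distribution in optimal team policies to within statistical distance $1/(2knM)$. This costs at most $1/(2M)$ in performance, and the rounded policies have descriptions of exponential length. Guess such policies. It remains to verify that all deterministic policies of the opponents leave the performance above $c$. This is one coNP query of exponential length. For a single opponent, a best response is found in exponential time by backward induction over his histories. $\square$

### 3.1 A memory carried by the team

The two shares of the examiner's memory will be elements of $U=\{0,1\}^L$. Let $\nu$ be the uniform distribution on $U\times U$. A *rectangle* is a product of two subsets of $U$.

**Lemma 3.3** *Given a nonempty finite set $Q$ and $\eta\in(0,1)$, one can compute $L$ and disjoint nonempty sets $E_q\subseteq U\times U$, for $q\in Q$, in time polynomial in $|Q|/\eta$, such that $|U|$ is polynomial in $|Q|/\eta$ and the following hold. Here $E=\bigcup_qE_q$, and $\mu_q$ is the uniform distribution on $E_q$.*

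1. *Every vertex of the bipartite graph $E$ has degree at most $\eta|U|$.*
2. *$\mu_q(\Gamma)\le\nu(\Gamma)+\eta$ for every $q$ and every rectangle $\Gamma$.*
3. *For a rectangle $\Gamma$ and maps $h,h':U\to U$, let $D=\{(x,y)\in\Gamma:(h(x),h'(y))\in E\}$. Let $D'$ consist of the pairs in $D$ with $(h(x),h'(y))\ne(x,y)$. Then $\mu_q(D')\le\nu(D)+\eta$ for every $q$.*

**Proof** Let $W$ be the least power of two with $W\ge40|Q|/\eta^2$. Take the least admissible $L$ with $\zeta:=2^{-\alpha L}\le\eta/(20W)$. Truncate $\mathrm{Ext}$ to $W$ values, identify $Q$ with some of these values, and put $C_q=\mathrm{Ext}^{-1}(q)$.

Let $\Gamma$ be a rectangle such that $h$ or $h'$ has no fixed point on its side of $\Gamma$. Let $J$ be the part of $\Gamma$ on which $\mathrm{Ext}(h(x),h'(y))$ lies in a prescribed set. Then

$$|\nu(J\cap C_q)-\nu(J)/W|\le\zeta. \tag{1}$$

If a side of $\Gamma$ has density below $\zeta$, this is trivial. Otherwise, extend the fixed-point-free map to $U$ without fixed points, and apply Theorem 2.3 to the uniform distributions on the two sides. Prescribing the set of all values shows that (1) holds when $J$ is any rectangle.

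In particular, $\bigcup_qC_q$ has density at most $2|Q|/W\le\eta^2/20$. So on each side, at most an $\eta/20$ fraction of the vertices have degree above $\eta|U|$ in this graph. Let $\Gamma_0$ be the rectangle of the remaining vertices, and put $E_q=C_q\cap\Gamma_0$. Property 1 holds, and (1) gives $W\nu(E_q)\ge1-3\eta/20$.

For property 3, shrink $\Gamma$ to the rectangle on which $(h(x),h'(y))\in\Gamma_0$. The pairs that are moved form two disjoint rectangles: those with $h(x)\ne x$, and those with $h(x)=x$ and $h'(y)\ne y$. Applying (1) to both gives

$$(1-3\eta/20)\,\mu_q(D')\le W\nu(D'\cap E_q)\le\nu(D)+\eta/10.$$

Since $\mu_q(D')\le1$, property 3 follows. Property 2 follows in the same way from (1) with $J=\Gamma$. $\square$

From now on, $n$ is the horizon, $1/\delta$ is a positive integer, and $\eta=\delta^2/(4n^2)$.

A *sealed process* of length $t\le n$ consists of independent seeds $X_0,Y_0$ and pairs $(X_1,Y_1),\dots,(X_t,Y_t)$. Given the past, the $j$th pair has distribution $\mu_{q_j}$, where $q_j$ may be any function of the past. A variable or event is *left* if it is determined by the $X$'s, and *right* if it is determined by the $Y$'s. Write $\mathbf P$ for the distribution of the process. Write $\mathbf P^\circ$ for the distribution in which the seeds are unchanged and all other $X_j,Y_j$ are independent and uniform.

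The next lemma says that the pairs help the two sides neither to agree on anything nor to produce a new element of $E$.

**Lemma 3.4** *Let $A,\varphi,x$ be left and $B,\psi,y$ be right, where $A,B$ are events and $x,y$ take values in $U$. Put $H=A\cap B\cap\{\varphi=\psi\}$. Then*

*(a) $\mathbf P(H)\le\mathbf P^\circ(H)+\delta$, and*

*(b) $\mathbf P\big(H,\ (x,y)\in E\setminus\{(X_j,Y_j):1\le j\le t\}\big)\le\mathbf P^\circ\big(H,\ (x,y)\in E\big)+\delta$.*

**Proof** First omit the condition $\varphi=\psi$. Let $\mathbf P_j$ generate the first $j$ pairs as $\mathbf P$ does, and the others as $\mathbf P^\circ$ does. Under $\mathbf P_j$ and $\mathbf P_{j-1}$, everything except the $j$th pair has the same joint distribution. Condition on all of it. The $j$th pair then has distribution $\mu_{q_j}$ or $\nu$, respectively, and $A\cap B$ is a rectangle. Summing Lemma 3.3(2) over $j$ gives (a) with error $n\eta$.

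For (b), let $D_j$ be the event that $A\cap B$ holds and that $(x,y)$ is an element of $E$ other than the first $j$ pairs. Under the same conditioning, consider the part of $A\cap B$ where $(x,y)$ differs from the first $j-1$ pairs. It splits into at most $j$ rectangles, according to which of the values $X_1,\dots,X_{j-1}$, if any, is taken by $x$. Lemma 3.3(3), applied to each, gives $\mathbf P_j(D_j)\le\mathbf P_{j-1}(D_{j-1})+j\eta$. This yields (b) with error $n^2\eta$.

Now colour the possible values of $\varphi$ and $\psi$ independently and uniformly with $2/\delta$ colours. For each colour, apply the bounds just proved, adding to $A$ and $B$ the conditions that $\varphi$ and $\psi$ have that colour. The errors sum to at most $(2/\delta)n^2\eta=\delta/2$. Equal values always have the same colour, and unequal values do so with probability $\delta/2$. Averaging over colourings completes the proof. $\square$

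We now describe the games used in both reductions. A *register game* with $T\ge1$ steps has a finite set $Q$ of *contents*, with sets $E_q$ as in Lemma 3.3. There is a void content $\bot$, which has no level, and an initial content $q_0$ of level 0. Every other content has a *level* in $\{1,\dots,T\}$. Agents 1 and 2 form the team, and one opponent is the *guard*.

Every agent's action includes a *letter* from some alphabet. In addition, agent 1 hands in a share $x\in U$ and declares a step $i\in\{1,\dots,T+1\}$. Agent 2 likewise hands in $y$ and declares $i'$. The guard plays $K\ge1$ *probes* $(z,y')\in U\times U$. A stage proceeds as follows.

1. The *old content* is $q_0$ if $i=i'=1$. It is $q$ if $i=i'>1$, $(x,y)\in E_q$, and $q$ has level $i-1$. In all other cases it is $\bot$.
2. If the old content has a level below $T$, a *rule* determines a *new content* of the next level. The rule may use the old content, the letters, and fresh coins of nature. Otherwise the new content is $\bot$.
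3. A pair $(X,Y)$ is drawn from $\mu_q$, where $q$ is the new content. Agent 1 observes $X$ and agent 2 observes $Y$. The guard observes $Z=X\oplus x$ if $i\ne1$, and $Z=0$ if $i=1$.
4. Each agent also observes a *message*, determined by the old content, the letters, and nature's coins.
5. There is an *alarm* if $i\ne1$ and $(x\oplus z,y')\in E$ for some probe $(z,y')$.

The reward will depend on the old content and the alarm. Nothing here refers to earlier stages, so a register game is stateless. Subscripts on $x,y,i,X,Y,Z$ will denote stages.

The team plays *faithfully* if, at each stage $t\le T+1$, both agents declare $t$ and hand in the shares received at stage $t-1$ (fixed shares at stage 1), and afterwards they repeat their actions of stage $T+1$. Their letters may depend only on their messages. The old content at every stage after $T$ is then the result of the first $T$ applications of the rule.

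**Lemma 3.5** *Let the team play faithfully against any opponents, and omit the $Y_t$ and $y_t$ from the description of the play. The play is within statistical distance $n\eta$ of one in which $X_1,Z_2,\dots,Z_n$ are independent and uniform, and independent of all other coins. At each stage, the probability of an alarm is at most $(K+n)\eta$.*

**Proof** Under faithful play the old contents are determined without reference to the $Y_t$. By Lemma 3.3(2), each $X_t$ is conditionally within distance $\eta$ of uniform. Replace each by an independent uniform string. Then $X_1,Z_2,\dots,Z_n$ are as claimed.

In the modified play, all contents, letters and probes are functions of the $Z_t$ and the other coins. For $t\ge2$ we have $x_t=X_1\oplus Z_2\oplus\dots\oplus Z_{\min(t-1,T)}$. Hence $x_t$ is uniform and independent of the probes. By Lemma 3.3(1), each probe raises an alarm with probability at most $\eta$. There is no alarm at stage 1. $\square$

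An arbitrary team may reuse old shares, interleave several runs of the rule, or invent shares. The *pointer* of agent 1 at stage $s$ is the latest stage $j<s$ with $X_j=x_s$, if there is one. His *record* at stage $t$ is the sequence $s_1<\dots<s_{T+1}=t$ such that he declares $j$ at each $s_j$ and his pointer at each $s_{j+1}$ is $s_j$, if there is such a sequence. Define the pointers and records of agent 2 in the same way.

Stage $t$ is *genuine* if both records exist and are equal. Its old content is then the result of applying the rule at stages $s_1,\dots,s_T$, starting from $q_0$. Stage $t$ is *forged* if its old content has level $T$ but it is not genuine.

**Lemma 3.6** *Fix the team's policies, and a way for the opponents to choose their letters that does not depend on the probes. Let $\omega$ consist of nature's coins in items 2 and 4 and the opponents' coins for their letters. Suppose that the team's messages are functions of $\omega$ alone, and that the guard always knows the past messages of agent 2. Then the guard can choose his probes so that, for every $t\le n$,*

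$$\Pr(t\text{ is forged and has no alarm})\le\frac1{K+1}+8n\delta, \tag{2}$$

$$\Pr(t\text{ is forged})\le\Pr(t\text{ has an alarm})+8n\delta. \tag{3}$$

**Proof** Condition on $\omega$. The team's seeds and the pairs drawn before stage $t$ form a sealed process. The actions of agent 1 up to stage $t$, and the $Z_s$ for $s<t$, are left. The actions of agent 2 are right. Probes do not influence this process.

Follow the pointers of agent 2 from $t$ until no pointer exists. This gives his *trail* $c=(t_0,\dots,t_m)$, with $t_0=t$, and his *root share* $y_{t_m}$. For any such sequence $c$, write $Z(c)=Z_{t_1}\oplus\dots\oplus Z_{t_m}$. For $y\in U$, define the left event

$$S(c,y)=\{i_t\ne1\text{ and }(x_t\oplus Z(c),\,y)\in E\}.$$

At stage $t$, the guard simulates agent 2 independently $K$ times. Each simulation uses a fresh seed, fresh uniform shares, and the true messages. It yields a trail $c^j$ and a root share $y^j$, and the guard plays the probe $(Z(c^j),y^j)$. The alarm is the event $\bigcup_{j=1}^KS(c^j,y^j)$. Given the simulations, it is a left event.

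We exclude two kinds of accident. The first is that, for some $j<t$, the share $X_j$ equals an earlier $X$-share, or $Y_j$ equals an earlier $Y$-share or one of $y_1,\dots,y_j$. Lemma 3.3(1) implies $1/|U|\le\eta$. So the left and the right part of this event each have $\mathbf P^\circ$-probability at most $n^2\eta\le\delta$. By Lemma 3.4(a), the event has probability at most $4\delta$.

The second is that, at some stage $s\le t$, agent 2 has a pointer and $(x_s,y_s)$ is an element of $E$ other than the pairs drawn before $s$. Under $\mathbf P^\circ$, the probability that $(x_s,Y_j)\in E$ for some stage $j<s$ is at most $n\eta\le\delta$. Apply Lemma 3.4(b) to the process of length $s-1$ and sum over $s$. This accident has probability at most $2n\delta$, so the two accidents together have probability at most $6n\delta$.

**Claim 1** *Suppose that $t$ is forged and there is no accident. Let $c=(t_0,\dots,t_m)$ be the trail of agent 2, and let $s=t_m$. Then the pointers of agent 1 follow $c$, he declares 1 at no stage of $c$, and $(x_s,y_s)$ is an element of $E$ other than the pairs drawn before $t$.*

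To see this, suppose that $j<m$ and that the old content at $t_j$ has positive level. The pair handed in at $t_j$ lies in $E$. As there is no accident, it is the pair drawn at $t_{j+1}$, and both pointers lead there. The sets $E_q$ are disjoint, so the old content at $t_{j+1}$ is exactly one level lower.

The old content at $t_0$ has level $T$. If $m\ge T$, then $T$ applications of this argument show that $t$ is genuine. Hence $m<T$, and the old contents at all stages of $c$ have positive level. Finally, $y_s$ equals no share received before stage $s$, because the trail ends at $s$. It equals none received later, because there is no accident. This proves the claim.

Fix the simulations, and let $A$ be any left event. For each $s\le t$, let $H_s$ be the event that $A$ holds, the trail of agent 2 ends at $s$, and agent 1 follows this trail without declaring 1. This event has the form required by Lemma 3.4, with $\varphi$ and $\psi$ the two pointer paths from $t$ to $s$. The events $H_s$ are disjoint, and on $H_s$ we have $x_t\oplus Z(c)=x_s$. Write $(c^0,y^0)$ for the actual trail and root share. Claim 1 and Lemma 3.4(b) give

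$$\mathbf P(A,\ t\text{ forged})\le\sum_s\mathbf P^\circ\big(H_s,\ (x_s,y_s)\in E\big)+7n\delta\le\mathbf P^\circ\big(A\cap S(c^0,y^0)\big)+7n\delta.$$

Now average over the simulations. Under $\mathbf P^\circ$, the pairs $(c^0,y^0),\dots,(c^K,y^K)$ are independent, identically distributed, and independent of all left variables.

Taking $A$ to be the absence of an alarm gives (2). Indeed, by symmetry, the probability that $S(c^0,y^0)$ is the only one of the $K+1$ events to occur is at most $1/(K+1)$.

Taking $A$ to be the sure event gives (3), since

$$\mathbf P^\circ(S(c^0,y^0))=\mathbf P^\circ(S(c^1,y^1))\le\mathbf P^\circ(\text{alarm})\le\mathbf P(\text{alarm})+\delta.$$

The last inequality is Lemma 3.4(a) for the absence of an alarm. $\square$

### 3.2 Two against one

To obtain a large gap in the average reward, the horizon must be much longer than the test. The team then has time to restart the test and to skip stages that it dislikes. We let the opponent ask the questions, and allow him to prepare for several possible steps at once.

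**Lemma 3.7** *For every fixed $\varepsilon\in(0,1/2)$, it is* NEXP-*hard to distinguish $v_n\ge1-\varepsilon$ from $v_n\le\varepsilon$ for two agents against one, with rewards in $\{0,1\}$ and $n$ in unary.*

**Proof** Let $\Lambda\in\mathrm{NEXP}$, let $w$ be an input, and put $K=\lceil5/\varepsilon\rceil$. For a sufficiently large polynomial $m=m(|w|)$, the set $R=\{(w,f):w\in\Lambda,\ |f|=2^m\}$ is in NP. Apply Lemma 2.2 with $\kappa=1/4$. If $w\in\Lambda$, some assignment satisfies the clauses of all proper cards. Otherwise, every assignment violates at least a $\sigma$ fraction of them.

Consider the following two-prover game. Draw a proper card, one of its first three rows, and $g\in\{1,\dots,G\}$, uniformly and independently. The first prover receives the card and returns a plea. The second receives $g$ and the name written in the chosen row, and returns a bit $b$. They win if the plea is upheld and $a_j=b$ for every $j$ such that row $j$ equals this name.

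**Claim 2** *If $w\notin\Lambda$, this game has value at most $1-\sigma/(6G)$.*

Fix deterministic provers. If the first objects on at least a $\sigma/2$ fraction of the proper cards, they lose with probability at least $\sigma/(2G)$. Otherwise, for each $g$, at least a $\sigma/2$ fraction of the proper cards draw no objection and are violated by the second prover's assignment. On each such card they lose with probability at least $1/3$. This proves the claim.

Choose a polynomially bounded $N$ such that, if $w\notin\Lambda$, the $N$-fold parallel repetition has value at most $1/K$.

*The game.* We build a register game with $T=N(d+2)$ steps, in which agent 3 is the guard. Each of the $N$ copies occupies $d+2$ steps. In the first, the question symbol for agent 2 is a number $g$. In each of the next $d$, the symbol for agent 1 is a column of a card and the symbol for agent 2 is a bit of a name. In the last, the letters of agents 1 and 2 are read as a plea and a bit. Unused question symbols are blank.

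The letter of agent 3 is a pair of *tables* $(\tau_1,\tau_2)$. The table $\tau_j$ lists at most $K$ steps, and gives for each a question symbol of the appropriate type for agent $j$. At every stage, whatever the old content, the message to agent $j\in\{1,2\}$ is $\tau_j$. Agent 3 receives no message.

At step $i$ the rule uses the entries $\tau_1(i)$ and $\tau_2(i)$. If either is missing, it records a *forfeit*. It evaluates each copy by storing $g$, six entries of the card, and three bits that say which rows agree with the name so far. The content of level $T$ is *accept* if all copies were won or a forfeit occurred, and *reject* otherwise. Polynomially many contents suffice.

The reward is 1 if the old content is *accept* and there is no alarm, and 0 otherwise. Put $n=KT$ and $\delta=1/(10nK)$. Since $K$ is constant, the whole game can be written down in polynomial time.

*Suppose that $w\in\Lambda$.* Let $F$ satisfy the clauses of all proper cards. The team plays faithfully. Agent 1 makes the standard plea for $F$, and agent 2 returns the value of $F$ at the name he received. Whatever agent 3 does, either he forfeits or all copies are won. By Lemma 3.5, each stage after $T$ has expected reward at least $1-(K+n)\eta\ge1-1/K$. Hence $v_n\ge1-2/K\ge1-\varepsilon$.

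*Suppose that $w\notin\Lambda$.* Fix the team's policies. At the start, agent 3 draws questions for the repeated two-prover game, and writes them as symbol strings $u_1\cdots u_T$ and $u'_1\cdots u'_T$. He keeps these questions for the entire play.

At stage $s$, he computes the distribution of the step that agent 1 would declare after receiving independent uniform shares and the actual earlier tables $\tau_1$. He enters $(i,u_i)$ in $\tau_1$ for every $i\le T$ that has probability at least $1/K$. There are at most $K$ such steps. He forms $\tau_2$ from $u'$ and the policy of agent 2 in the same way.

By induction on $s$, the tables $\tau_1$ depend only on $u$, and the tables $\tau_2$ depend only on $u'$. Thus Lemma 3.6 applies with $\omega=(u,u')$, and agent 3 chooses his probes accordingly.

Fix a stage $t$ and condition on $\omega$. Let $\varphi$ and $\psi$ be the two records at $t$, using different symbols for the two agents when no record exists. Call a sequence $c$ *rare* if $\mathbf P^\circ(\varphi=c)<1/K$ or $\mathbf P^\circ(\psi=c)<1/K$. By Lemma 3.4(a), the probability that $t$ is genuine with a rare record is at most

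$$\sum_{c\text{ rare}}\mathbf P^\circ(\varphi=c)\,\mathbf P^\circ(\psi=c)+\delta\le\frac2K+\delta.$$

Suppose that $t$ is genuine with a record $(s_1,\dots,s_{T+1})$ that is not rare. For each $i\le T$, both agents declare $i$ at stage $s_i$ with $\mathbf P^\circ$-probability at least $1/K$. So both tables at stage $s_i$ contain step $i$, and no forfeit occurs. The old content at $t$ is therefore *accept* only if the answers along the records win all copies on the questions $(u,u')$.

Read each agent's answers along his own record, using fixed answers if he has none. For fixed questions, these answers win exactly when a left event holds and a left bit string equals the string of bits returned by agent 2. The left event says that each plea is upheld and gives one common value to the rows that match the name. The left string lists these common values. By Lemma 3.4(a), the winning probability exceeds its value under $\mathbf P^\circ$ by at most $\delta$.

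Under $\mathbf P^\circ$, each agent's answers depend only on his own question and on private randomness. Averaged over the questions, they win with probability at most $1/K$. Together with (2), this bounds the expected reward at stage $t$ by

$$\Big(\frac1{K+1}+8n\delta\Big)+\Big(\frac2K+\delta\Big)+\Big(\frac1K+\delta\Big)\le\frac5K\le\varepsilon.$$

This holds for every $t\le n$, so $v_n\le\varepsilon$. $\square$

### 3.3 Two against two

In the second reduction the team supplies an encoded existential witness, and the opponents must prove that it has a counterexample.

**Lemma 3.8** *The stateless competing agents problem for two against two is hard for $\mathrm{NEXP}^{\mathrm{NP}}$.*

**Proof** Let $\Lambda$ and $V$ be as in Section 2.2. We use a binary code of constant rate whose encoding $\mathrm{Enc}$ and decoding $\mathrm{Dec}$ run in polynomial time, and which corrects a constant fraction $2\kappa>0$ of errors [18]. By padding, the codewords for witnesses $\xi$ have length $2^m$, with $m$ polynomial in $|w|$. Let $\mathrm{Dec}$ return a fixed witness when decoding fails. The set

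$$R=\{(w,f):|f|=2^m\text{ and }\exists \xi'\ \neg V(w,\mathrm{Dec}(f),\xi')\}$$

is in NP. Apply Lemma 2.2 to it, and put $\Delta=\min\{\kappa/8,\ \sigma/(8G)\}$.

*The game.* We build a register game with $T=2d+1$ steps, horizon $n=T+1$, and $K=1$. Agent 4 is the guard. Put $1/\delta=\lceil30n^2/\Delta\rceil$.

At every stage, nature sends a fair *private bit* to agent 1 and a fair *common bit* to agents 1, 2 and 4. These are the team's only messages. The rule and the remaining messages are as follows.

- At step 1, the rule draws $j\in\{0,1,2,3\}$ and $g\in\{1,\dots,G\}$ uniformly, and stores them without showing them to anyone.
- At steps $1,\dots,d$, agent 3 also sees the common bit. These bits form the *preamble*.
- At steps $d+1,\dots,2d$, the letters of agent 1 supply the columns of a card, which agent 4 sees. Let $p\in\{0,1\}^m$ consist of the common bits of steps $d+1,\dots,d+m$. Agent 3 receives a name, one bit per step. It is row $j$ of the card if $j\ge1$, and $p0^{d-m}$ if $j=0$.
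- At step $d+m+1$, the letters of agents 1 and 2 supply bits $b_1$ and $b_2$, which the rule stores.
- At step $T$, agent 3 supplies a bit $b_3$ and agent 4 supplies a plea.

The content of level $T$ is a *score*. If $j=0$, the score is 0 when $b_1\ne b_2$, it is $1/2$ when $b_1=b_2=b_3$, and it is 1 when $b_1=b_2\ne b_3$. If $j\ge1$, the score is $1/2$ when the plea is upheld and $a_j=b_3$, and it is 1 otherwise. Again polynomially many contents suffice.

Give all other contents score 0. Let $\rho_t$ be the score of the old content at stage $t$, minus 1 if there is an alarm. The reward is $(1+\rho_t)/2$. We estimate the expectation of $\rho=\sum_{t\le n}\rho_t$.

*Suppose that $w\in\Lambda$.* Let $\xi$ be a witness and put $f=\mathrm{Enc}(\xi)$. The team plays faithfully. Agent 1 uses his first $d$ private bits to choose a uniform proper card, and both agents answer $f(p)$. The score is then always at least $1/2$.

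Consider the modified play of Lemma 3.5. Fix the opponents' seeds, the preamble and the $Z_t$. The answers of agent 3 now define an assignment $F$. The card and $p$ remain uniform, and $(j,g)$ is independent of everything that agent 4 sees.

If the input part of $F$ differs from $f$ in more than a $\kappa$ fraction of positions, then the case $j=0$ produces score 1 with probability at least $\kappa/4$.

Otherwise the input part of $F$ is $\kappa$-far, because every string within relative distance $2\kappa$ of $f$ decodes to $\xi$. So $F$ violates at least a $\sigma$ fraction of the proper cards. On such a card, either the plea disagrees with $F$ on some row, or its bits fail to satisfy the clause. In the first case the score is 1 with probability at least $1/4$. In the second, the score is 1 whenever $j\ge1$ and $e\in\{0,g\}$, which has probability at least $3/(4G)$.

In all cases the expected score is at least $1/2+\Delta$. Returning to the true play and subtracting the alarms, we get

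$$\mathbf E\rho\ge\tfrac12+\Delta-n\eta-n(n+1)\eta\ge\tfrac12+\tfrac23\Delta.$$

*Suppose that $w\notin\Lambda$.* Then $(w,f)\in R$ for every $f$ of length $2^m$. Fix the team's policies. For a given preamble, let $f(p)$ be the more likely value of the bit that agent 2 supplies at stage $d+m+1$, when he receives that preamble, then $p$, and independent uniform shares. Break ties arbitrarily. Let $F$ be an assignment with input part $f$ that satisfies the clauses of all proper cards.

The opponents treat stage $i$ as step $i$. Agent 3 answers according to $F$, and agent 4 makes the standard plea for $F$. The team's messages are coins of nature, and agent 4 sees those of agent 2. Thus Lemma 3.6 applies, and agent 4 chooses his probes accordingly. By (3), alarms cancel the gain from forgery, up to $8n\delta$ per stage.

Only stage $n=T+1$ can be genuine, and its record must be $(1,\dots,T+1)$. Condition on $\omega$, which determines $j$, the preamble and $p$. If $j\ge1$, a genuine stage has score $1/2$.

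If $j=0$, a genuine stage has $b_3=f(p)$. Regard $b_1,b_2$ as the bits supplied at stage $d+m+1$, whether or not stage $n$ is genuine, and put $\beta_i=\mathbf P^\circ(b_i\ne f(p))$. By the choice of $f$, we have $\beta_2\le1/2$. Scores are nonnegative, so by Lemma 3.4(a) the expected score contributed by genuine play is at most

$$\tfrac12\mathbf P\big(b_1=b_2=f(p)\big)+\mathbf P\big(b_1=b_2\ne f(p)\big)\le\tfrac12(1-\beta_1)(1-\beta_2)+\beta_1\beta_2+2\delta\le\tfrac12+2\delta.$$

Therefore

$$\mathbf E\rho\le\tfrac12+2\delta+8n^2\delta\le\tfrac12+\tfrac13\Delta.$$

The performance equals $1/2+\mathbf E\rho/(2n)$. The threshold $c=1/2+(1/2+\Delta/3)/(2n)$ and the precision $M=\lceil6n/\Delta\rceil$ complete the reduction. $\square$

Adding agents with a single action does not change the value. Lemmas 3.2, 3.7 and 3.8 therefore give the main result.

**Theorem 3.9** *Fix $k\ge2$.*

1. *The stateless competing agents problem for $k$ against one is* NEXP-*complete. For every fixed $\varepsilon\in(0,1/2)$, it remains so when the rewards are 0 and 1 and it is promised that $v_n\ge1-\varepsilon$ or $v_n\le\varepsilon$.*
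2. *For every fixed $l\ge2$, the stateless competing agents problem for $k$ against $l$, with the precision given in unary, is complete for $\mathrm{NEXP}^{\mathrm{NP}}$.*

Both statements also hold for deterministic policies, as used in [2]. In our reductions the team is deterministic on positive instances, and on negative instances the opponents' seeds can be fixed by averaging. The upper bounds then need no rounding.

Since $\mathrm P\ne\mathrm{NEXP}$, the first statement shows unconditionally that no polynomial-time algorithm approximates $v_n$ within any constant additive error below $1/2$. It also transfers to equilibria, even when every joint observation is possible after every joint action.

**Corollary 3.10** *Fix $\varepsilon\in(0,1/2)$. Consider three-agent stateless games with unary horizon and full-support observations, in which agents 1 and 2 receive the reward $r$ and agent 3 receives $1-r$. It is* NEXP-*hard to distinguish the case in which some Nash equilibrium gives agent 3 an average payoff of at most $\varepsilon$ from the case in which every Nash equilibrium gives him at least $1-\varepsilon$.*

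**Proof** Apply Lemma 3.7 with a rational $\varepsilon'\in(0,\varepsilon/2]$. At each stage, replace the joint observation by a uniform one with probability $\varepsilon'/n$. This gives full support and changes every performance by at most $\varepsilon'$.

In any equilibrium agent 3 plays a best response, so he receives at least $1-v_n$. Von Stengel and Koller [19] showed that, in a finite zero-sum game between a team with a common payoff and a single opponent, every team-maxmin profile of independent mixed strategies extends to a Nash equilibrium. Applied to the normal form of the $n$-stage game, this gives an equilibrium in which agent 3 receives exactly $1-v_n$. $\square$

## 4 Conclusion

The complexity of cooperation disappears when the state is removed, but the complexity of competition between teams does not. Two teammates can carry a memory that neither of them can read, and one opponent suffices to keep them from forging it. By Theorem 3.1, fewer agents would not do when policies may be randomized.

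Our $\mathrm{NEXP}^{\mathrm{NP}}$ lower bound has an inverse-polynomial gap. For two against two with a constant gap, we know only that the problem is NEXP-hard and in $\mathrm{NEXP}^{\mathrm{NP}}$. Our constructions also rely on the rewards being unobserved, and we leave open the complexity when every agent sees them.
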